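# FIRST-STAGE DECISIONS IN MULTISTAGE STOCHASTIC PROGRAMMING REQUIRE EXPONENTIALLY DEEP MESSAGE PASSING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph neural networks, decomposition methods and Riccati-based interior-point methods all solve multistage stochastic programs by exchanging messages along a scenario tree. We ask whether any such method can find an $\varepsilon$-optimal first-stage decision with rounds and message length polynomial in the horizon $T$, the stage dimension $d$ and $\log(1/\varepsilon)$. This is possible for every fixed horizon. We prove that it is impossible in general. There are linear programs with complete recourse and $N\le d^{5T}$ scenarios on which accuracy $N^{-2}$ requires $(\Omega(d/(T\log d)))^{(T-2)/3}$ rounds, even with unlimited local computation and messages of $d^{2T}$ bits. For $d\ge T^2$, the round complexity is therefore $d^{\Theta(T)}$, and nested cutting planes are optimal up to a constant in the exponent. The proof builds an error-correcting mechanism from linear inequalities, which lets a shallow, low-dimensional program carry out an exponentially long computation without amplifying errors. The same mechanism shows that polylogarithmic depth is out of reach for every polynomial-size architecture, unless all polynomial-time, polylogarithmic-space computations can be parallelized.

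## 1 INTRODUCTION

In multistage stochastic programming (MSP), one decision must be made now, and its quality depends on a large tree of possible futures. Scalable solvers work locally on this tree. Nested Benders decomposition sends states down and cuts up (Birge, 1985). Progressive hedging exchanges conditional averages (Rockafellar & Wets, 1991). Structured interior-point methods exchange small matrices (Steinbach, 2002). All of them sweep the tree many times.

MSP-GNN (Anonymous, 2027) proposes to replace these sweeps with a learned graph neural network (GNN) whose parameter count does not depend on the size of the tree. Its universal approximation theorem uses only $T-1$ layers, the number needed for the root to see the leaves. That theorem does not bound the size of the network, and its authors leave this question open.

The question behind the proposal applies to learned and classical methods alike: how many rounds of communication does an accurate first-stage decision need? Each standard method is exponential in at least one of $T$, $d$, $\log(1/\varepsilon)$ and $\log N$ (Table 1). One could hope that better messages, perhaps learned ones, would avoid this. We show that no such messages exist.

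▷ In Section 4, we construct a tree of linear inequalities with height $h$ that evaluates a composition of $r^h$ arbitrary maps. Its sensitivity to constraint violations is only polynomial in the number of maps (Lemma 1).

▷ In Section 5, we deduce an unconditional lower bound for all message-passing algorithms (Theorem 1) and match it up to a constant in the exponent (Proposition 1). In particular, $N^{\Omega(1)}$ rounds can be necessary when both $T$ and $d$ are at most $\log^2N$.

▷ In Section 6, we remove the restriction to message passing, under a complexity assumption (Theorem 2).

## 2 RELATED WORK

Table 1: Message-passing methods for MSP. The first three rows are standard and are given for comparison.

| Method | Rounds | Message length |
|---|---|---|
| Dynamic programming on a grid | $T-1$ | $(T/\varepsilon)^{O(d)}$ numbers |
| Subgradient method | $\mathrm{poly}(T,d,1/\varepsilon)$ | $O(d)$ numbers |
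| Interior point (linear programs) | $\sqrt N\,\mathrm{poly}(T,d,\log(N/\varepsilon))$ | $O(d^2)$ numbers |
| Nested cutting planes | $(O(d\log(T/\varepsilon)))^{T-1}$ | $O(d)$ numbers |
| **Lower bound, $\varepsilon=d^{-6T}$ (this work)** | $(\Omega(d/(T\log d)))^{(T-2)/3}$ | up to $d^{2T}$ bits |

**Complexity of MSP.** Shapiro & Nemirovski (2005) study how many scenarios must be sampled to build a tree. Here the tree is given and all its nodes work in parallel. The iteration bounds of Lan (2022), Zhang & Sun (2022) and Leclère (2026) concern stochastic dual dynamic programming specifically. Sousa-Pinto (2026) computes one Newton step on a scenario tree in logarithmic parallel time. Our result bounds the number of such steps from below.

**Parallel and distributed optimization.** The hard instances of Nemirovski (1994) and Arjevani & Shamir (2015) have dimension at least the number of rounds they force. They are therefore consistent with a $\mathrm{poly}(d,\log(1/\varepsilon))$ algorithm. The low-dimensional bounds of Assadi et al. (2019) force at most logarithmically many rounds. In our instances the number of rounds is nearly exponential in the dimension. Exact linear programming is P-complete (Dobkin et al., 1979), but that reduction does not survive inverse-polynomial errors.

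**Expressivity of GNNs.** GNNs can represent solutions of linear programs (Chen et al., 2023) and simulate interior-point iterations (Qian et al., 2024). Deriving depth–width bounds from communication complexity is an idea of Loukas (2020), who applied it to combinatorial graph problems.

**Techniques.** Lemma 2 adapts the pointer-chasing argument of Nisan & Wigderson (1993). Lemma 1 is the new ingredient. It draws on the conditioning step of lift-and-project methods (Lovász & Schrijver, 1991) and on the idea of restoring a signal between computation steps (von Neumann, 1956).

## 3 PROBLEM SETTING

### 3.1 Multistage Programs on a Scenario Tree

A scenario tree has its root at stage $1$ and $N$ leaves at stage $T$. Node $v$ has probability $p_v$, a state $s_v$ with entries in $[-1,1]$, and a decision $x_v$ with entries in $[0,1]$. States and decisions have dimension at most $d$, and the root state is given. The problem is

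$$\min_{\{x_v\}}\ \sum_v p_vf_v(s_v,x_v)\qquad\text{s.t.}\quad s_{v'}=M_{v'}(s_v,x_v)\ \text{ for every child }v'\text{ of }v. \tag{1}$$

Each $M_v$ is linear and nonexpansive in the maximum norm. Each $f_v$ is convex, $1$-Lipschitz in that norm, and bounded by $1$ in absolute value on the box. Every choice of decisions is feasible, so recourse is complete. A first-stage decision is *$\varepsilon$-optimal* if it extends to a solution whose cost is within $\varepsilon$ of the minimum.

Our lower bounds use a special case, which we call a *hinge program*. Its leaves are equiprobable. Its state $s_v$ lists the decisions of the parent and grandparent of $v$, with zeros where these are absent. Its cost is

$$f_v=\max\{0,\ \xi_v^\top(1,s_v)\},\qquad \|\xi_v\|_1\le1,$$

where $\xi_v$ is the uncertainty realized at $v$. One extra variable per node turns this into a linear program.

### 3.2 Message-Passing Algorithms

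Each node knows the shape of the tree, its own position, the probabilities and its own data $(M_v,f_v)$. In each of $L$ synchronous rounds it sends $B$ bits to each neighbor. Local computation and memory are unlimited, and randomness may be shared. At the end, the root outputs a decision $\hat x_1$.

One iteration of any method in Section 1 takes $O(T)$ rounds per sweep, including global sums for step sizes and stopping tests. The model also covers MSP-GNN, which starts from $h_v^{(0)}=\xi_v$ and computes

$$h_v^{(l)}=\varphi^{(l)}\Big(h_v^{(l-1)},\sum_{u\in\mathrm{Nbr}(v)}\psi^{(l)}\big(h_v^{(l-1)},h_u^{(l-1)}\big)\Big). \tag{2}$$

Its output is a readout $\rho(h_{\rm root}^{(L)})$, projected onto the box. One layer is one round.

Throughout, $\log$ has base $2$.

## 4 ERROR CORRECTION BY LINEAR INEQUALITIES

A *$\nu$-solution* of a list of affine inequalities is a point that violates each of them by at most $\nu\ge0$.

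### 4.1 Signals, Tests and Gates

Fix a code $\mathcal A\subseteq[q]^k$. Represent $a\in\mathcal A$ by the matrix $u_a\in\{0,1\}^{k\times q}$ with ones at the positions $(i,a_i)$. A *signal* is a pair $(\mu,X)\in\mathbb R\times\mathbb R^{k\times q}$, and $\mu$ is its *mass*. The *clean* signals are $(0,0)$ and the pairs $(1,u_a)$. The errors of a signal relative to $a$ are the linear functions

$$e_{a,i}(\mu,X)=\mu-X(i,a_i),\qquad e_a=\frac1k\sum_{i=1}^ke_{a,i}.$$

Fix integers $r\ge2$ and $h\ge1$, maps $F_1,\dots,F_{r^h}:\mathcal A\to\mathcal A$, and constants

$$\Lambda\ge2,\qquad 0\le\Lambda_0\le\Lambda,\qquad 1\le\kappa\le1+\frac1{2r\Lambda}.$$

The construction uses two components.

**Test.** A test is a list of inequalities on a signal that every clean signal satisfies. Its $\nu$-solutions must obey

$$e_{a,i}\le\kappa\,e_a+\Lambda\nu\qquad\text{for all }a\in\mathcal A,\ i\in[k]. \tag{3}$$

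Thus an error in one row forces errors in almost all rows.

**Gate.** A gate for a map $F$ is a list of inequalities in $(\mu,X_0,X_r)$ and auxiliary variables. It is satisfied by the zero vector. It is also satisfied by each $(1,u_a,u_{F(a)})$, with suitable auxiliary values in $[0,1]$. Its $\nu$-solutions must obey

$$e_{F(a)}(\mu,X_r)\le\Lambda_0\,e_a(\mu,X_0)+\Lambda^2\nu\qquad\text{for all }a\in\mathcal A. \tag{4}$$

Placing $n$ gates in series multiplies the error bound by $\Lambda_0^n$. This yields hardness only at an accuracy exponentially small in $n$, which is compatible with fast linear convergence. The next construction removes this loss.

### 4.2 The Composition System

Take a tree of height $h$, with all variables in $[0,1]$. A node of height $\ell$ is assigned $r^\ell$ consecutive maps, and the root is assigned all of them. A node of height $0$ carries a gate for its map.

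A node of positive height has variables $(\mu,X_0,\dots,X_r)$. Its maps are divided into $r$ equal consecutive blocks. It has one child for each $(j,i,c)\in[r]\times[k]\times[q]$, and this child is assigned block $j$. Marking the child's variables with primes, we impose

$$X_{j-1}(i,c)\ \le\ \mu'\ \le\ X'_0(i,c), \tag{5}$$

$$(\mu-\mu',\ X_{j-1}-X'_0)\ \text{ satisfies the test}, \tag{6}$$

$$X'_r\le X_j\ \text{ entrywise}. \tag{7}$$

Finally, fix a starting word $b_0\in\mathcal A$. At the root, impose

$$\mu\ge1,\qquad e_{b_0}(\mu,X_0)\le0,\qquad \sum_cX_j(i,c)\le1\quad\text{for all }i\text{ and }0\le j\le r. \tag{8}$$

Informally, child $(j,i,c)$ processes the part of the signal whose $i$-th symbol is $c$. A wrong codeword differs from the correct one in almost every row. It is therefore almost always routed to a different child, where it cannot contaminate the correct computation.

**Lemma 1** (Robust Composition)**.** *Let $b_j$ be the result of applying $F_1,\dots,F_{jr^{h-1}}$ in order to $b_0$. The composition system is feasible, and the root variables of every $\nu$-solution satisfy*

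$$\|X_j-u_{b_j}\|_1\le5k\,(6r)^h\Lambda^2\,\nu\qquad(0\le j\le r). \tag{9}$$

See Appendix A for the proof.

### 4.3 From Inequalities to Scenarios

Each inequality belongs to one node $v$ and involves only the variables of $v$ and its parent. Suppose each node has at most $d/2$ variables, padded to a common number. Suppose also that each inequality has coefficients, including its constant term, of $\ell_1$-norm at most $d$.

For each inequality, attach a new child to $v$ whose hinge cost is $1/d$ times the violation. Extend this child by a path to stage $T=h+2$, and give all other nodes the label $0$. The result is a hinge program with one scenario per inequality and total cost

$$\frac1{dN}\sum(\text{violations}). \tag{10}$$

Its minimum is $0$. Every $\varepsilon$-optimal first-stage decision therefore extends to a $dN\varepsilon$-solution.

## 5 THE ROUND COMPLEXITY OF FIRST-STAGE DECISIONS

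By Lemma 1, an accurate first-stage decision reveals the result of a long composition. We first show that this result is slow to obtain when the maps are random and stored separately.

### 5.1 Sequentiality of Composition

**Lemma 2** (Pointer Chasing)**.** *Let $n$ players hold independent uniformly random maps $F_1,\dots,F_n$ from a set of size $K$ to itself. In each round they simultaneously write strings of prescribed lengths, $W$ bits in total, on a public board. After $n-1$ rounds, any guess of $F_n\circ\dots\circ F_1(b_0)$ made from the board is correct with probability at most*

$$\frac1K+\sqrt{\frac{n^3(W+\log K)}{2K}}.$$

See Appendix B for the proof.

### 5.2 Main Theorem

**Theorem 1** (Exponential Round Lower Bound)**.** *Let $T\ge3$ and $d\ge2$ satisfy*

$$r:=\Big\lfloor\frac1{13}\Big(\frac d{T\log d}\Big)^{1/3}\Big\rfloor\ge2.$$

*There is a distribution over $T$-stage hinge programs of dimension at most $d$ with the following properties.*

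*(i) All programs share one tree, with $d^{4T}\le N\le d^{5T}$ scenarios, and differ only in their leaf labels.*

*(ii) Each has a unique optimal first-stage decision $x_1^*$, which is a $0/1$ vector. Every $d^{-6T}$-optimal first-stage decision is at distance less than $1/4$ from $x_1^*$ in the maximum norm.*

*(iii) Every message-passing algorithm with $L<r^{T-2}$ and $B\le d^{2T}$ satisfies*

$$\Pr\big[\|\hat x_1-x_1^*\|_\infty<1/2\big]\le2/d^2.$$

*Part (iii) holds even if the bit limit applies only to messages from stage $T-1$ to stage $T-2$, and a central coordinator runs the first $T-2$ stages.*

See Appendix C for the proof. Since $N^{-2}\le d^{-6T}$, the theorem applies at an accuracy that is only inverse-polynomial in the number of scenarios.

The matching upper bound is the classical center-of-gravity method, applied recursively. Appendix D gives the analysis.

**Proposition 1** (Nested Cutting Planes)**.** *For $0<\varepsilon\le1$, an $\varepsilon$-optimal first-stage decision of (1) can be computed with $L\le4\lceil3d\ln(2T^2/\varepsilon)\rceil^{T-1}$ and $B=O(d\log(Td/\varepsilon))$.*

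At $\varepsilon=d^{-6T}$, the optimal number of rounds thus lies between

$$\Big(\frac d{C\,T\log d}\Big)^{(T-2)/3}\quad\text{and}\quad(C\,d\,T\log d)^{T-1}$$

for an absolute constant $C$. For large $d\ge T^2$, both bounds are $d^{\Theta(T)}$. This holds for every message length from that of Proposition 1 up to $d^{2T}$.

Two choices of parameters are worth recording.

- For $d=T^2$ and $T\to\infty$, both $\log N$ and $\log(1/\varepsilon)$ are $\Theta(T\log T)$, while $L\ge T^{T/3-o(T)}\ge N^{1/30-o(1)}$.
- For a suitable $d=\Theta(T\log T)$, we get $L\ge2^{T-2}=2^{\Omega(d/\log d)}$.

Hence no algorithm has both $L$ and $B$ polynomial in $T$, $d$, $\log N$ and $\log(1/\varepsilon)$. No choice of cuts, penalty parameters, barrier weights or step sizes changes this, as long as the choice is computed by message passing.

### 5.3 Consequence for Graph Neural Networks

The bound extends to exact real arithmetic, unless the network is extremely ill-conditioned.

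**Corollary 1** (Depth of MSP-GNN)**.** *In the setting of Theorem 1, consider a real-valued network (2) with $L<r^{T-2}$ layers and width at most $d^T$. Let $\Gamma=2^{d^{T/3}}$. Suppose that $\psi^{(l)},\varphi^{(l)},\rho$ are $\Gamma$-Lipschitz and that the hidden states are bounded by $\Gamma$, all in the maximum norm. Then $\|\hat x_1-x_1^*\|_\infty\ge1/4$ with probability at least $1-2/d^2$.*

See Appendix C for the proof. The corollary is consistent with universal approximation at depth $T-1$. It shows that the width required there can be exponential in the horizon, and that polynomially many extra layers do not help. It holds however the network is trained, even on the test distribution itself.

## 6 BEYOND MESSAGE PASSING

Fully connected networks and transformers need not respect the edges of the tree. To treat them, we replace the random maps with the steps of a computation.

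The class SC consists of the languages decidable simultaneously in polynomial time and polylogarithmic space (Cook, 1979). The class NC consists of those decidable by uniform circuits of polynomial size and polylogarithmic depth. Whether $\mathrm{SC}\subseteq\mathrm{NC}$ is a long-standing open question.

**Theorem 2** (Hardness for All Architectures)**.** *For every language in SC there is an NC reduction that maps an input of length $n$ to a hinge program with*

$$N=n^{\Theta(1)},\qquad T=O(\log n/\log\log n),\qquad d=(\log n)^{O(1)}.$$

*One designated coordinate of every $(1/N)$-optimal first-stage decision exceeds $3/4$ if the input is in the language, and is below $1/4$ otherwise.*

See Appendix E for the proof.

Suppose circuits of polynomial size and depth $\mathrm{poly}(T,d,\log N)$ could compute such decisions. Then every language in SC would have circuits of polynomial size and polylogarithmic depth, and uniform circuits would give $\mathrm{SC}\subseteq\mathrm{NC}$. This covers every finite-precision neural architecture that can be evaluated by such circuits.

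The programs in Theorem 2 have treewidth $O(d)$. Linear programs of such small treewidth can be solved in nearly linear sequential time (Dong et al., 2021). Theorem 2 shows that they are nevertheless SC-hard at inverse-polynomial accuracy.

## 7 CONCLUSION AND LIMITATIONS

The root of a scenario tree can hear from every leaf after $T-1$ rounds, but an accurate first-stage decision can require $d^{\Theta(T)}$ rounds. The multiplication of iteration counts across stages in nested decomposition is therefore intrinsic, and learned messages cannot remove it.

The results have several limitations. They are worst-case statements and do not preclude good performance on particular models. They concern high accuracy in cost, or constant accuracy in the decision; constant accuracy in cost is achievable in polynomially many rounds. Theorem 1 needs $d=\Omega(T\log T)$ and leaves the exponent per stage between $1/3$ and $1$. The consequence of Theorem 2 for general architectures is conditional.

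## REFERENCES

Anonymous. MSP-GNN: Learning first-stage decisions in multistage stochastic programming via subtree permutation invariance. Submitted to *ICLR*, 2027.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

S. Assadi, N. Karpov, and Q. Zhang. Distributed and streaming linear programming in low dimensions. *PODS*, 2019.

L. Babai, L. Fortnow, L. Levin, and M. Szegedy. Checking computations in polylogarithmic time. *STOC*, 1991.

J. R. Birge. Decomposition and partitioning methods for multistage stochastic linear programs. *Operations Research*, 33, 1985.

Z. Chen, J. Liu, X. Wang, J. Lu, and W. Yin. On representing linear programs by graph neural networks. *ICLR*, 2023.

S. A. Cook. Deterministic CFL's are accepted simultaneously in polynomial time and log squared space. *STOC*, 1979.

D. Dobkin, R. Lipton, and S. Reiss. Linear programming is log-space hard for P. *Information Processing Letters*, 8, 1979.

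S. Dong, Y. T. Lee, and G. Ye. A nearly-linear time algorithm for linear programs with small treewidth. *STOC*, 2021.

B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10, 1960.

G. Lan. Complexity of stochastic dual dynamic programming. *Mathematical Programming*, 191, 2022.

V. Leclère. SDDP has polynomial iteration complexity in the horizon. arXiv:2610.12713, 2026.

A. Loukas. What graph neural networks cannot learn: depth vs width. *ICLR*, 2020.

L. Lovász and A. Schrijver. Cones of matrices and set-functions and 0–1 optimization. *SIAM Journal on Optimization*, 1, 1991.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10, 1994.

N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 22, 1993.

C. Qian, D. Chételat, and C. Morris. Exploring the power of graph neural networks in solving linear optimization problems. *AISTATS*, 2024.

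R. T. Rockafellar and R. J.-B. Wets. Scenarios and policy aggregation in optimization under uncertainty. *Mathematics of Operations Research*, 16, 1991.

A. Shapiro and A. Nemirovski. On complexity of stochastic programming problems. In *Continuous Optimization*. Springer, 2005.

J. Sousa-Pinto. Rake-compress Riccati recursions for parallel scenario-tree model predictive control. arXiv:2608.01332, 2026.

M. C. Steinbach. Tree-sparse convex programs. *Mathematical Methods of Operations Research*, 56, 2002.

J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, 1956.

S. Zhang and X. A. Sun. Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. *Mathematical Programming*, 196, 2022.

# APPENDICES

## A Proof of Lemma 1 (Robust Composition)

**Step 1: Feasibility.** Call the root *active with input $b_0$*. At an active node of positive height with input $a^0$, let $a^j$ be the word obtained after its first $j$ blocks. Set $\mu=1$ and $X_j=u_{a^j}$. Declare child $(j,i,c)$ active, with input $a^{j-1}$, exactly when $a^{j-1}_i=c$. Active nodes of height $0$ take the clean values of their gates. All other nodes take the value zero.

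The three quantities in (5) are equal. The signal in (6) is $(1,u_{a^{j-1}})$ for an inactive child of an active node, and is zero otherwise, so it is clean. In (7), $X'_r$ equals either $X_j$ or zero. The gates and (8) also hold.

**Step 2: The induction hypothesis.** Define

$$\lambda_\ell=1+\Lambda_{\ell-1}(1-1/\kappa),\qquad\Lambda_\ell=\lambda_\ell^{\,r}\quad(\ell\ge1),\qquad E_\ell=(6r)^\ell\Lambda^2\quad(\ell\ge0).$$

If $0\le\Lambda_{\ell-1}\le\Lambda$, then $1\le\lambda_\ell\le1+1/(2r)$, and so $\Lambda_\ell\le2\le\Lambda$. These bounds therefore hold for all $\ell\ge1$.

Fix a $\nu$-solution. We claim that at each node of height $\ell$, with $G$ the composition of its maps,

$$e_{G(a)}(\mu,X_r)\le\Lambda_\ell\,e_a(\mu,X_0)+E_\ell\nu\qquad\text{for all }a\in\mathcal A. \tag{11}$$

For $\ell=0$ this is (4). Now let $\ell\ge1$, and assume (11) at height $\ell-1$.

**Step 3: One block.** Fix a block $j$ with composition $F$, and fix a word $a$. Put

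$$\delta_i=e_{a,i}(\mu,X_{j-1}),\qquad\delta=\frac1k\sum_i\delta_i=e_a(\mu,X_{j-1}).$$

Consider child $(j,i,a_i)$, and let $R$ be the signal in (6). The two inequalities in (5) give

$$\mu-\mu'\le\delta_i+\nu,\qquad e_{a,i}(R)=\delta_i-e_{a,i}(\mu',X'_0)\ge\delta_i-\nu.$$

By (3), $e_a(R)\ge\delta_i/\kappa-(1+\Lambda)\nu$. Linearity of $e_a$ then bounds the error entering the child:

$$e_a(\mu',X_0')=\delta-e_a(R)\le\delta-\delta_i/\kappa+(1+\Lambda)\nu.$$

Apply (7), then (11) at the child, and use $2+\Lambda(1+\Lambda)\le2\Lambda^2\le2E_{\ell-1}$:

$$\begin{aligned}e_{F(a)}(\mu,X_j)&\le(\mu-\mu')+e_{F(a)}(\mu',X'_r)+\nu\\&\le\delta_i+\Lambda_{\ell-1}(\delta-\delta_i/\kappa)+3E_{\ell-1}\nu.\end{aligned}$$

The left side does not depend on $i$. Averaging over $i\in[k]$ yields

$$e_{F(a)}(\mu,X_j)\le\lambda_\ell\,e_a(\mu,X_{j-1})+3E_{\ell-1}\nu. \tag{12}$$

The amplification factor of the block has dropped from $\Lambda_{\ell-1}$ to $\lambda_\ell\le1+1/(2r)$.

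**Step 4: All blocks.** Apply (12) along the successive words $a^0,\dots,a^j$. Since $\sum_{i<r}\lambda_\ell^{\,i}\le2r$,

$$e_{a^j}(\mu,X_j)\le\lambda_\ell^{\,j}\,e_{a^0}(\mu,X_0)+E_\ell\nu\qquad(0\le j\le r). \tag{13}$$

The case $j=r$ is (11), which completes the induction. No assumption on the signs of the errors was needed.

**Step 5: The root.** Write $b=b_j$. By (8) and (13),

$$\frac1k\sum_i\big(1-X_j(i,b(i))\big)=(1-\mu)+e_b(\mu,X_j)\le(3+E_h)\nu\le2E_h\nu,$$

where $b(i)$ is the $i$-th symbol of $b$. The entries of $X_j$ lie in $[0,1]$, so

$$\|X_j-u_b\|_1=2\sum_i\big(1-X_j(i,b(i))\big)+\sum_i\Big(\sum_cX_j(i,c)-1\Big)\le4kE_h\nu+k\nu.$$

This proves (9). □

## B Proof of Lemma 2 (Pointer Chasing)

By averaging, we may assume that the protocol is deterministic. Let $z_0=b_0$ and $z_t=F_t(z_{t-1})$. For $0\le t<n$, let $\Pi_t$ consist of the board after $t$ rounds together with $z_1,\dots,z_t$. Let $\Delta_t$ be the expected total variation distance from uniform of the law of $z_{t+1}$ given $\Pi_t$. Then $\Delta_0=0$.

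**Step 1: Conditional independence.** Fixing $\Pi_t$ imposes conditions that each involve a single map. Hence the maps are independent given $\Pi_t$.

For $t\ge1$, let $Y$ be the message of player $t+1$ in round $t$. Passing from $\Pi_{t-1}$ to $\Pi_t$ constrains $F_{t+1}$ only through $Y$. Let $\tau(z)\in[0,1]$ be the distance from uniform of $F_{t+1}(z)$ given $\Pi_t$. It is determined by $(\Pi_{t-1},Y,z)$.

Given $\Pi_{t-1}$, the pointer $z_t$ depends only on $F_t$, so it is independent of $Y$. Replacing it with a uniform point gives

$$\Delta_t=\mathbb E\,\tau(z_t)\le\Delta_{t-1}+\mathbb E\,\frac1K\sum_z\tau(z).$$

**Step 2: Information.** The values $F_{t+1}(z)$ are independent and uniform before conditioning. Therefore, measuring information in nats,

$$\sum_zI\big(F_{t+1}(z);\Pi_t\big)\le I(F_{t+1};\Pi_t)\le H(\Pi_t)\le n(W+\log K).$$

Pinsker's and Jensen's inequalities give

$$\mathbb E\,\frac1K\sum_z\tau(z)\le\sqrt{\frac{n(W+\log K)}{2K}}.$$

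Summing over $t$ bounds $\Delta_{n-1}$. The guess is a function of $\Pi_{n-1}$, so it is correct with probability at most $1/K+\Delta_{n-1}$. □

## C Proofs of Theorem 1 and Corollary 1

### C.1 Proof of Theorem 1

**Step 1: The code.** Put

$$h=T-2,\qquad m=\lceil4T\log d\rceil,\qquad K=2^m,\qquad k=5rm,\qquad q=28r.$$

The fraction of words in $[q]^k$ that agree with a given word in at least $m$ positions is at most

$$\binom km q^{-m}\le(5e/28)^m\le2^{-m}.$$

Greedy selection thus gives a code $\mathcal A$ of $K$ words, any two of which agree in fewer than $m$ positions. Set $\Lambda=2$ and $\Lambda_0=\kappa=1+1/(4r)$. For distinct $a,b\in\mathcal A$,

$$\kappa\,e_a(1,u_b)\ge\Big(1+\frac1{4r}\Big)\Big(1-\frac1{5r}\Big)\ge1. \tag{14}$$

**Step 2: Test and gates.** The test consists of the $Kk$ inequalities $e_{a,i}\le\kappa e_a$. The gate for $F$ consists of the $K$ inequalities

$$e_{F(a)}(\mu,X_r)\le\kappa\,e_a(\mu,X_0),\qquad a\in\mathcal A.$$

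The zero vector satisfies all of these. On clean input $(1,u_b)$, both sides vanish if $a=b$. If $a\ne b$, the left side is at most $1$ and (14) applies. Properties (3) and (4) are immediate.

Choose the $r^h$ maps independently and uniformly at random, and form the hinge program of Section 4.3.

**Step 3: Size.** A node has at most

$$(r+1)kq+1\le210r^3m+1\le d/2$$

variables, because $m\le5T\log d$ and $2197\,r^3T\log d\le d$. The coefficient norms are at most $q+1\le d$.

The composition system has at most $2(rkq)^h\le d^h$ nodes, each with at most $Kd$ inequalities. Since $d^{4T}\le K\le2d^{4T}$, we get $d^{4T}\le N\le2d^{5T-1}$. Only the gate inequalities depend on the maps, and these label leaves. This proves (i).

**Step 4: Accuracy.** Lemma 1 with $\nu=0$ shows that the unique optimal first-stage decision is

$$x_1^*=(1,u_{b_0},\dots,u_{b_r}).$$

By (10), a $d^{-6T}$-optimal decision extends to a $\nu$-solution with $\nu\le2d^{-T}$. We have $6r\le d^{1/3}$ and $d\ge26^3$. The right side of (9) is therefore at most

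$$40k\,d^{h/3-T}\le40/d<1/4.$$

Also $1-\mu\le\nu<1/4$. This proves (ii).

**Step 5: Reduction to pointer chasing.** Fix the algorithm's randomness and let $n=r^h$. Player $t$ simulates every stage-$(T-1)$ node that carries a gate for $F_t$, together with its leaves. In each round, the player writes the upward messages of these nodes on the board.

All remaining data are fixed. Everyone can therefore simulate the rest of the tree, or a central coordinator, from the board. The number of bits written per round is

$$W=(rkq)^hB\le d^{h+2T}.$$

If $\|\hat x_1-x_1^*\|_\infty<1/2$, rounding $\hat x_1$ reveals $b_r=F_n\circ\dots\circ F_1(b_0)$. Since $n^3\le d^h$,

$$\frac{n^3(W+m)}{2K}\le d^{2h+2T-4T}=d^{-4}.$$

For $L\le n-1$, Lemma 2 bounds the success probability by $1/K+d^{-2}\le2/d^2$. This proves (iii). □

### C.2 Proof of Corollary 1

Degrees are at most $N+1$. Each layer is thus $G$-Lipschitz in the hidden states it reads, where $G=\Gamma^2(N+1)$.

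Round the hidden states sent from stage $T-1$ to stage $T-2$ to multiples of $\beta=G^{-L-1}/8$. The largest error $\eta_l$ after layer $l$ satisfies $\eta_l\le G(\eta_{l-1}+\beta)$, so $\eta_l\le2G^l\beta$. Projection onto the box is nonexpansive in the maximum norm. The output therefore changes by at most $2G^{L+1}\beta=1/4$.

The perturbed states are bounded by $\Gamma+1$. Each transmitted coordinate needs at most $(L+3)\log G\le3d^{2T/3}$ bits, so each message has at most $3d^{5T/3}\le d^{2T}$ bits. If the original network has error below $1/4$, the rounded network has error below $1/2$. Theorem 1(iii) now applies. □

## D Proof of Proposition 1 (Nested Cutting Planes)

Let $V_v(s)=\min_x\Phi_v(s,x)$, where

$$\Phi_v(s,x)=f_v(s,x)+\sum_{v'\text{ child of }v}\frac{p_{v'}}{p_v}V_{v'}\big(M_{v'}(s,x)\big).$$

At stage $t$, these functions are convex and $(T-t+1)$-Lipschitz. Put

$$\theta=\frac{\varepsilon}{2T^2},\qquad J=\lceil3d\ln(1/\theta)\rceil,\qquad\delta_t=2\theta T(T-t+1).$$

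We construct a procedure for a node $v$ at stage $t\ge2$. Given a query $z$ from its parent, it returns an affine minorant of $V_v\circ M_v$ on the box. The minorant is $(T-t+1)$-Lipschitz and has error at most $\delta_t$ at $z$.

**Step 1: Cuts.** Let $s=M_vz$, and start with the whole decision box. At iteration $i\le J$, let $x^i$ be the centroid of the current region, and query all children at $(s,x^i)$. Add a tangent of $f_v$ to the weighted sum of their answers. This gives an affine minorant $\phi_i$ of $\Phi_v$, with error at most $\delta_{t+1}$ at $(s,x^i)$. Retain the halfspace $\phi_i(s,x)\le\phi_i(s,x^i)$. Stop early if $\phi_i$ is constant in $x$.

**Step 2: Accuracy.** For every $x$ in the box there is an $i$ with

$$\phi_i(s,x)\ge\phi_i(s,x^i)-\theta T. \tag{15}$$

This is clear after an early stop. Otherwise, each cut through the centroid retains at most a $1-1/e$ fraction of the volume (Grünbaum, 1960). The final volume is thus below $\theta^d$. Some point of the box shrunk by the factor $\theta$ toward $x$ has therefore been cut off. That point is within $\theta$ of $x$, which gives (15).

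The convex function $\min_x\max_i\phi_i(\cdot,x)$ is a minorant of $V_v$. By (15), its error at $s$ is at most $\delta_{t+1}+\theta T$. Return its tangent at $s$, composed with $M_v$.

To obtain finite messages, round the query, round the slopes toward zero, and lower the intercept enough to keep a minorant. With $O(d\log(Td/\varepsilon))$ bits this adds at most $\theta T$ to the error, as required.

**Step 3: The root.** The root runs Step 1 at its given state and outputs the $x^i$ with the smallest $\phi_i(s,x^i)$. Applying (15) to an optimal $x$ shows that its suboptimality is at most $\delta_2+\theta T\le\varepsilon$. The round counts satisfy $L_T=0$ and $L_t\le J(L_{t+1}+2)$, so $L_1\le4J^{T-1}$. □

## E Proof of Theorem 2 (Hardness for All Architectures)

The code now has superpolynomially many words, so the test and the gates cannot list them all. We use the low-degree encoding of Babai et al. (1991) and check it one line at a time. Assume that $n$ is large.

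**Step 1: One machine step.** Fix a machine that runs in polynomial time and space $O(\log^sn)$, where $s\ge1$ is an integer, and fix its input. A configuration has $\sigma=O(\log^sn)$ bits. They record the control state, an acceptance flag, the input-head position, and the work cells with head markers. Halting configurations repeat forever.

One step is computed by a circuit of constant depth and polylogarithmic size whose gates are arbitrary Boolean functions of $O(\log n)$ bits. Indeed, each bit of the scanned work symbol is a disjunction of polylogarithmically many local terms. Once that symbol is known, each new bit depends on $O(\log n)$ bits. This circuit defines a map on all of $\{0,1\}^\sigma$.

**Step 2: The code.** Let $\gamma=\lceil\sqrt{\log n}\rceil$ and $p=2s+1$, so that $\gamma^p\ge\sigma$. Let $q>\gamma$ be a prime, chosen below. Write a configuration, padded with zeros, on the grid $\{0,\dots,\gamma-1\}^p\subseteq\mathbb F_q^p$. Its codeword is the table of values of the interpolating polynomial of degree less than $\gamma$ in each variable. Thus $k=q^p$. Let $F$ be the map that one machine step induces on codewords.

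Each symbol of $F(a)$ is a linear combination of the $\sigma$ new bits. Compute it by a binary tree of two-input operations over $\mathbb F_q$. Unfolded into a formula, the circuit for one output symbol has at most $P=(\log n)^{O(1)}$ nodes, and $P$ does not depend on $q$. Set

$$r=\lceil\log n\rceil,\qquad\Lambda=(2p+1)P,$$

and choose a prime $q$ between $4p\gamma r\Lambda$ and $8p\gamma r\Lambda$. Both $q$ and $k$ are polylogarithmic in $n$.

**Step 3: The test.** Let $\kappa_0=q/(q-\gamma)$. For every axis-parallel line $I\subseteq\mathbb F_q^p$, every $i\in I$, and every polynomial $g$ on $I$ of degree less than $\gamma$, impose

$$\mu-X(i,g(i))\le\kappa_0\Big(\mu-\frac1q\sum_{i'\in I}X(i',g(i'))\Big).$$

There are $pkq^\gamma=n^{o(1)}$ such inequalities. On $I$, a codeword either equals $g$ or agrees with it at fewer than $\gamma$ points. Every clean signal therefore passes.

For a $\nu$-solution and a codeword $a$, taking $g=a|_I$ gives

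$$e_{a,i}\le\frac{\kappa_0}q\sum_{i'\in I}e_{a,i'}+\nu.$$

Applying this along the $p$ axes in turn yields $e_{a,i}\le\kappa e_a+2p\nu$, where

$$\kappa=\kappa_0^{\,p}\le1+\frac{2p\gamma}q\le1+\frac1{2r\Lambda}.$$

This establishes (3).

**Step 4: The gate.** Require $(\mu,X_0)$ to satisfy the test. Give every wire of the circuit for $F$ a block of $q$ variables. The input wires use the rows of $X_0$ that hold the configuration, and the output wires use the rows of $X_r$.

Consider an operation $g$ with input blocks $Y_1,\dots,Y_l$ and output block $Z$. For each tuple $(c_1,\dots,c_l)$ in its domain, impose

$$\mu-Z\big(g(c_1,\dots,c_l)\big)\le\sum_{j=1}^l\big(\mu-Y_j(c_j)\big).$$

Each domain has size $2^{O(\log n)}$ or at most $q^2$, so there are polynomially many inequalities. The zero vector satisfies them. So does the indicator encoding of a correct evaluation with $\mu=1$: the true tuple makes both sides zero, and any other tuple makes the right side at least $1$.

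Now take a $\nu$-solution and a word $a$. Define the error of a wire with block $Z$ as $\mu-Z(c)$, where $c$ is its true value on input $a$. The error of an operation's output is at most the sum of its input errors plus $\nu$. If the formula for output $i$ has $P_i\le P$ leaves, Step 3 gives

$$e_{F(a),i}(\mu,X_r)\le P_i\big(\kappa\,e_a(\mu,X_0)+2p\nu\big)+P\nu.$$

Averaging over $i$ proves (4), with $\Lambda_0=\frac\kappa k\sum_iP_i\le2P\le\Lambda$.

**Step 5: Assembly.** Let $h\ge1$ be the least integer such that $r^h$ is at least the time bound. Then $h=O(\log n/\log\log n)$. Apply Section 4 with every map equal to $F$ and with $b_0$ encoding the initial configuration.

The number of variables per node and all coefficient norms are polylogarithmic, so $d=(\log n)^{O(1)}$ suffices. There are at most $2(rkq)^h=n^{O(1)}$ nodes, and hence $N_0=n^{O(1)}$ inequalities. Put

$$\varepsilon_0=\big(21\,k\,(6r)^h\Lambda^2\,dN_0\big)^{-1}=n^{-O(1)}.$$

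By (9) and (10), every $\varepsilon_0$-optimal first-stage decision satisfies $\|X_r-u_{b_r}\|_1<1/4$. The word $b_r$ encodes the halting configuration. The designated coordinate is $X_r(i,1)$, where $i$ is the position of the acceptance flag.

Repeat every inequality equally often, until $N\ge\max\{n,1/\varepsilon_0\}$. This leaves the cost (10) unchanged and keeps $N$ polynomial. Each label is computed from its index by arithmetic on $O(\log n)$-bit numbers and by reading the input. All labels can therefore be produced in parallel, and the reduction is in NC. □
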